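\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{hip}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{obs}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large\bf Consistent Approximations to Impulsive Optimal Control Problems without a Bound on the Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} {\it We study Euler approximations to an impulsive optimal control problem with $C^1$ control-affine data, a state constraint $|x|\le L$ and no bound on the mass of the control measure. The problem with $N$ steps relaxes the constraint slightly and allows a mass of order $M_N\to\infty$. We obtain consistent approximations in the sense of Polak without the controllability assumed by Porto, Silva and Silva. The optimal values converge, for all data and all but countably many $L$, if and only if $M_N=o(\log N)$. Our main result concerns reversible impulsive vector fields whose Lie brackets of length at most $r$ span the tangent spaces to the fibres of an analytic submersion. For these systems the threshold becomes $M_N=o(\sqrt N)$, and an explicit choice of $M_N$ gives the error $O(N^{-1/(r+2)})$ in the optimal value for almost every feasible $L$, even when no minimizer exists. Polynomial examples show that this exponent is optimal for every $r$.}

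\section{Introduction}

This paper deals with the Euler discretization of the problem of minimizing $f^0(x(0),x(T))$ along the solutions of $dx=f(x,u)dt+g(x)d\Omega$ that satisfy $|x|\le L$, also during the jumps. Porto, Silva and Silva \cite{PSS} applied Polak's theory \cite{Polak} to it. They reparametrize the time, discretize the resulting ordinary system and obtain consistent approximations under a controllability assumption. Consequently, if the discrete global minimizers converge, their limit is a minimizer. However, the problem puts neither a bound nor a price on the mass of the control measure. It may have no solution, the discrete minimizers may have no limit, and then consistency does not tell us whether the optimal values converge.

The description of impulsive systems by graph completions goes back to \cite{BR,DR,SV}, and the graph convergence of Euler approximations is studied in \cite{WZ}. Solutions for controls of unbounded variation are discussed in \cite{AR,MS}. For recent work on necessary conditions and infimum gaps we refer to \cite{FM,MPR}.

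For ordinary control systems and differential inclusions the Euler scheme has order one under suitable hypotheses, also with state constraints \cite{DF,DH,BCL}. Such results need bounded velocities on a bounded interval, so they apply to the reparametrized problem only after a bound on the mass is imposed. The dynamic programming scheme of Camilli and Falcone \cite{CF}, which comes with an error estimate, also belongs to the bounded variation setting. In \cite{PSS} the discrete graph completions have Lipschitz constants independent of the number $N$ of steps, and the $O(1/N)$ bounds compare the two trajectories of one control in a bounded set. We know of no earlier error bound for the optimal value of the Euler problems when the mass is unrestricted.

Our approximated problems are those of \cite{PSS}, except that the Lipschitz constant of the graph completion is bounded by $M_N\to\infty$ and the state by $L+\tau_N$. Let $\tau_N\to0$ and $N\tau_N\to\infty$. For $C^1$ data, affine in $u$, we prove the following.
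\begin{itemize}
\item These problems, with optimality functions given by convex programs, are consistent approximations for every $L$. No controllability is needed (Theorem \ref{t:cons}).
\item The optimal values converge, for all data and all but countably many $L$, if and only if $M_N=o(\log N)$ (Theorem \ref{t:log}).
\item Suppose that the impulsive fields are reversible and that their brackets of length at most $r$ span the tangent spaces to the fibres of an analytic submersion (Assumption \ref{a2}). If $M_N=o(\sqrt N)$, then for almost every feasible $L$ the error in the optimal value is
$$O\big(M_N^{-2/(r+1)}+M_N^2/N+\tau_N\big).$$
A suitable choice of the parameters gives $O(N^{-1/(r+2)})$ (Theorem \ref{t:rate}). The fields need not commute, and we assume neither an inward pointing condition nor the existence of a minimizer.
\item In this class both terms containing $M_N$ are sharp. Moreover, for every $r$ there is a problem for which no Euler polygon with $N$ steps is feasible and optimal up to $o(N^{-1/(r+2)})$ (Theorem \ref{t:sharp}).
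\end{itemize}

The last two items are the main contribution, and they build on several known ideas. The reduction of a system with unbounded controls to the space of orbits is classical; see \cite[Chapter 22]{AS} and, for noncommuting fields, \cite{MDES}. Guerra and Sarychev \cite{GS} estimate the growth of minimizing sequences, using reduction and chattering. Following a non-admissible path by many short admissible ones is the basic method in the complexity theory of motion planning \cite{Jean,JP}. The bound on the length of paths in analytic fibres goes back to Teissier \cite{Teissier}. The optimality functions in the first item follow Polak's construction for inequality constraints.

Section 2 recalls consistent approximations. Sections 3 and 4 present the system, the optimal control problem and the assumptions. The approximated problems are built in Section 5, and their consistency is proved in Section 6. Section 7 contains the error bounds and their sharpness, and Section 8 the conclusions.

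\section{Theory of Consistent Approximations}

Let $H$ be a normed space. Let $(P)$ be the problem of minimizing $J$ over $S_C\subset H$, and $(P_N)$ that of minimizing $J_N$ over a subset $S_{C,N}$ of a finite dimensional subspace. The next notions are taken from \cite[Section 3.3]{Polak}.

\begin{definition}\label{d:cons}
i) The problems $(P_N)$ epi-converge to $(P)$ if:

a) every $\eta\in S_C$ is the limit of points $\eta_N\in S_{C,N}$, defined for large $N$, with $\limsup J_N(\eta_N)\le J(\eta)$;

b) whenever $\eta_N\in S_{C,N}$ converges to $\eta$ along an infinite set of indices, $\eta\in S_C$ and $\liminf J_N(\eta_N)\ge J(\eta)$ along that set.

\noindent ii) An optimality function for a problem is a nonpositive upper semicontinuous function on its feasible set that vanishes at the local minimizers.

\noindent iii) Let $\gamma$ and $\gamma_N$ be optimality functions. The pairs $(P_N,\gamma_N)$ are consistent approximations to $(P,\gamma)$ if i) holds and $\limsup\gamma_N(\eta_N)\le\gamma(\eta)$ for all sequences as in b).
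\end{definition}

For consistent approximations, limits of global minimizers are global minimizers, and limits of local minimizers whose radii of minimality are bounded away from zero are local minimizers \cite[Theorem 3.3.3]{Polak}. Also, if $\eta_N\to\eta$ and $\gamma_N(\eta_N)\to0$, then $\gamma(\eta)=0$.

\section{The Impulsive System}

Throughout, $|\cdot|$ is the Euclidean norm and $B_\lambda=\{x\in\R^n:|x|\le\lambda\}$. The system is
\begin{equation}\label{e:sys}
dx=f(x,u)\,dt+g(x)\,d\Omega,\quad t\in[0,T],\qquad x(0)\in\mathcal C,\quad u(t)\in U.
\end{equation}
Here $f:\R^n\times\R^m\to\R^n$ is affine in $u$ and $g:\R^n\to\R^{n\times q}$. The set $\mathcal C$ is closed and convex, and $U$ is nonempty, compact and convex. The impulsive control $\Omega$ consists of a Borel measure with values in a closed convex cone $K\subset\R^q_+$ and, for each atom, a control that drives the state during the jump.

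\subsection{The Reparametrized System}

A graph completion is a Lipschitz map $(\theta,\phi):[0,1]\to[0,T]\times\R^q$ with $\theta(0)=0$, $\theta(1)=T$, $\dot\theta\ge0$ and $\dot\phi\in K$. The solutions of \eqref{e:sys}, together with their jump arcs, are up to a change of parameter the solutions of
$$\dot y=f(y,u)\dot\theta+g(y)\dot\phi,\qquad u(s)\in U;$$
see \cite{SV,WZ,PSS}. We take this as the meaning of \eqref{e:sys}, and we do not normalize the speed of $(\theta,\phi)$.

We collect the controls in $w=(\dot\theta,\dot\theta u,\dot\phi)$, which takes values in the closed convex cone
$$W:=\{(w^0,w^0u,\omega):w^0\ge0,\ u\in U,\ \omega\in K\}.$$
Since $f$ is affine in $u$, there is a matrix $G(x)$ with $G(x)w=w^0f(x,u)+g(x)\omega$ for $w\in W$. The system becomes
\begin{equation}\label{e:rep}
\dot y=G(y)w,\qquad w(s)\in W.
\end{equation}
We call $\int w^0ds$ the \emph{duration} of a trajectory and $\int|w|\,ds$ its \emph{length}. The length is comparable to the duration plus the mass of the measure.

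\section{The Impulsive Optimal Control Problem}

Let $H=\R^n\times L^\infty([0,1];\R^{1+m+q})$, normed by $\|\eta\|^2=|\xi|^2+\|w\|_{L^2}^2$ for $\eta=(\xi,w)$. Denote by $y^\eta$ the solution of $\dot y=G(y)w$, $y(0)=\xi$, and put
$$\tilde S:=\Big\{\eta\in H:\xi\in\mathcal C,\ w\in W\text{ a.e.},\ \int_0^1w^0ds=T\Big\},\qquad S_C:=\{\eta\in\tilde S:\|y^\eta\|_\infty\le L\}.$$
The set $\tilde S$ is convex and closed in $H$. Our problem is
$$(P)\qquad V(L):=\inf_{\eta\in S_C}J(\eta),\qquad J(\eta):=f^0(y^\eta(0),y^\eta(1)),$$
with $\inf\emptyset=+\infty$. We call $L$ feasible if $V(L)<\infty$.

\begin{hip}\label{a1}
The functions $f$, $g$ and $f^0$ are of class $C^1$.
\end{hip}

We fix an arbitrary $R>0$ and consider only constraint levels in $(0,R)$. After a cutoff that changes nothing near $B_R$, we may and do assume that $G$ and $f^0$ have compact support. The function $V:(0,R)\to(-\infty,+\infty]$ is nonincreasing. Hence it is continuous outside a countable set, and differentiable at almost every feasible $L$.

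The next assumption is used only in Section 7.

\begin{hip}\label{a2}
There are integers $r\ge1$ and $0\le p<n$, an open set $O\supset B_R$, a real analytic submersion $\pi:O\to\R^p$ and finitely many $C^\infty$ vector fields $X_i$ on $O$ such that:\\
a) $D\pi(x)g(x)\omega=0$ for all $x\in O$ and $\omega\in K$;\\
b) each of the fields $X_i$ and $-X_i$ has the form $g(\cdot)\omega$ with a constant $\omega\in K$;\\
c) the $X_i$ and their Lie brackets of length at most $r$ span $\ker D\pi(x)$ at each $x\in O$.
\end{hip}

Thus the impulses move the state in the fibres of $\pi$, and only the drift changes $\pi(x)$. The assumption holds with $r=1$ if $g$ is constant and $gK$ is a nonzero subspace. It also holds if $x=(x',x'')$ and the impulses act only on $x''$, through smooth reversible fields that satisfy the rank condition in $x''$ for each $x'$. It places no restriction on the drift.

\section{Approximated Problems}

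Let $H_N\subset H$ consist of the pairs $(\xi,w)$ for which $w$ equals a constant $w_k$ on each interval $[k/N,(k+1)/N)$. For $\eta\in H_N$, let $y_N^\eta$ be the polygon that takes at $k/N$ the value $y_k$ given by
\begin{equation}\label{e:euler}
y_0=\xi,\qquad y_{k+1}=y_k+G(y_k)\Delta_k,\qquad \Delta_k=w_k/N.
\end{equation}
In the original variables this reads $y_{k+1}=y_k+f(y_k,u_k)\Delta\theta_k+g(y_k)\Delta\phi_k$, which is the scheme of \cite{PSS}. Given $M_N>0$ and $\tau_N\ge0$ with $L+\tau_N<R$, define
$$\tilde S_N:=\{\eta\in\tilde S\cap H_N:\|w\|_\infty\le M_N\},\qquad S_{C,N}:=\{\eta\in\tilde S_N:\|y^\eta_N\|_\infty\le L+\tau_N\},$$
$$(P_N)\qquad V_N(L):=\inf_{\eta\in S_{C,N}}J_N(\eta),\qquad J_N(\eta):=f^0(y^\eta_N(0),y^\eta_N(1)).$$
Balls are convex, so the state constraint needs to be checked only at the nodes. The set $S_{C,N}$ is compact, and so $(P_N)$ has a solution whenever it is feasible.

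We need two standard estimates.

\begin{lemma}\label{l:euler}
Let $y$ solve \eqref{e:rep} on an interval divided by points $s_0<s_1<\dots<s_\nu$. Put
$$\Delta_k=\int_{s_k}^{s_{k+1}}w\,ds\in W,\qquad \ell_k=\int_{s_k}^{s_{k+1}}|w|\,ds,\qquad \ell=\sum_k\ell_k,$$
and let $y_0=y(s_0)$, $y_{k+1}=y_k+G(y_k)\Delta_k$. Then
$$\max_k|y(s_k)-y_k|\le Ce^{C\ell}\sum_k\ell_k^2,$$
where $C$ depends only on $G$. If $w$ is constant on each subinterval, the same bound holds for the uniform distance between $y$ and the polygon.
\end{lemma}

\begin{proof}
As $G$ is bounded and Lipschitz, $y(s_{k+1})=y(s_k)+G(y(s_k))\Delta_k+O(\ell_k^2)$. The errors $e_k=|y(s_k)-y_k|$ therefore satisfy $e_{k+1}\le(1+C\ell_k)e_k+C\ell_k^2$, which gives the bound. For the last claim, stop the partition at an arbitrary point.
\end{proof}

For $\delta\eta=(\delta\xi,\delta w)\in H$, let $\Lambda(\eta)\delta\eta$ be the solution of
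$$\dot v=(DG(y^\eta)v)w+G(y^\eta)\delta w,\qquad v(0)=\delta\xi.$$
For $\eta,\delta\eta\in H_N$, let $\Lambda_N(\eta)\delta\eta$ be the polygon with nodes
$$v_0=\delta\xi,\qquad v_{k+1}=v_k+N^{-1}\big[(DG(y_k)v_k)w_k+G(y_k)\delta w_k\big].$$
These are the directional derivatives of $\eta\mapsto y^\eta$ and $\eta\mapsto y_N^\eta$ in the uniform norm.

\begin{lemma}\label{l:lin}
The maps $\eta\mapsto y^\eta$ and $\eta\mapsto\Lambda(\eta)$ are continuous on $H$, in the uniform norm and the operator norm respectively. If $\eta_N\in H_N$ converges to $\eta\in H$ along an infinite set of indices, then $y_N^{\eta_N}\to y^\eta$ uniformly and
$$\sup\{\|\Lambda_N(\eta_N)\delta\eta-\Lambda(\eta)\delta\eta\|_\infty:\delta\eta\in H_N,\ \|\delta\eta\|\le1\}\to0.$$
\end{lemma}

\begin{proof}
Write $\eta_N=(\xi^N,w^N)$, $y^N=y_N^{\eta_N}$ and $y=y^\eta$. A bar over a polygon denotes the step function given by its left nodes. We have $\dot y^N=G(\bar y^N)w^N$, and $\|y^N-\bar y^N\|_\infty\le CN^{-1/2}$ by the Cauchy--Schwarz inequality. Hence
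$$|y^N(s)-y(s)|\le o(1)+C\int_0^s|w|\,|y^N-y|,$$
and Gronwall's inequality gives uniform convergence.

It follows that $G(\bar y^N)\to G(y)$ uniformly, and that the matrices $A^N=(DG(\bar y^N)\,\cdot\,)w^N$ converge in $L^2$ to $A=(DG(y)\,\cdot\,)w$. Let $\|\delta\eta\|\le1$, $v^N=\Lambda_N(\eta_N)\delta\eta$ and $v=\Lambda(\eta)\delta\eta$. Then $\dot v^N=A^N\bar v^N+G(\bar y^N)\delta w$. The discrete Gronwall inequality gives $\|v^N\|_\infty\le C$, and so $\|v^N-\bar v^N\|_\infty\le CN^{-1/2}$. Therefore
$$|v^N(s)-v(s)|\le o(1)+\int_0^s|A|\,|v^N-v|$$
uniformly in $\delta\eta$, and we apply Gronwall's inequality again. The same argument without the bars proves the continuity statements.
\end{proof}

\section{Consistent Approximations}

For continuous $y,v:[0,1]\to\R^n$ and $\lambda>0$ let
$$\Phi_\lambda(y,v):=\max\big\{\langle\nabla f^0(y(0),y(1)),(v(0),v(1))\rangle,\ \|y+v\|_\infty-\lambda\big\}.$$
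On $S_C$ and $S_{C,N}$, respectively, define
\begin{align*}
\gamma(\eta)&:=\inf_{\eta'\in\tilde S}\Big\{\Phi_L\big(y^\eta,\Lambda(\eta)(\eta'-\eta)\big)+\tfrac12\|\eta'-\eta\|^2\Big\},\\
\gamma_N(\eta)&:=\min_{\eta'\in\tilde S_N}\Big\{\Phi_{L+\tau_N}\big(y_N^\eta,\Lambda_N(\eta)(\eta'-\eta)\big)+\tfrac12\|\eta'-\eta\|^2\Big\}.
\end{align*}
Both are convex problems in $\eta'$. By convexity, $\gamma(\eta)=0$ means exactly that the problem linearized at $\eta$ has no strictly feasible direction of descent.

\begin{prop}\label{p:opt}
Under Assumption \ref{a1}, $\gamma$ and $\gamma_N$ are optimality functions for $(P)$ and $(P_N)$.
\end{prop}

\begin{proof}
The choice $\eta'=\eta$ gives $\gamma\le0$. By Lemma \ref{l:lin}, $\gamma$ is an infimum of continuous functions, so it is upper semicontinuous. If $\gamma(\eta)<0$, there are $\eta'\in\tilde S$ and $\alpha>0$ such that $v=\Lambda(\eta)(\eta'-\eta)$ satisfies $\Phi_L(y^\eta,v)=-\alpha$. For $\eta_t=\eta+t(\eta'-\eta)\in\tilde S$ and $t\downarrow0$,
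$$\|y^{\eta_t}\|_\infty\le(1-t)\|y^\eta\|_\infty+t\|y^\eta+v\|_\infty+o(t)\le L-\alpha t+o(t),$$
and $J(\eta_t)\le J(\eta)-\alpha t+o(t)$. So $\eta$ is not a local minimizer. The proof for $\gamma_N$ is the same.
\end{proof}

In the rest of this section the parameters satisfy
\begin{equation}\label{e:par}
M_N\to\infty,\qquad \tau_N\to0,\qquad N\tau_N\to\infty.
\end{equation}

\begin{theorem}\label{t:cons}
Let Assumption \ref{a1} and \eqref{e:par} hold. For every $L\in(0,R)$, the pairs $(P_N,\gamma_N)$ are consistent approximations to $(P,\gamma)$. Moreover, if $\eta_N\in S_{C,N}$ and $\eta_N\to\eta$, then $J_N(\eta_N)\to J(\eta)$ and $\gamma_N(\eta_N)\to\gamma(\eta)$.
\end{theorem}

\begin{proof}
For $\eta=(\xi,w)\in\tilde S$, let $Q_N\eta$ be obtained by averaging $w$ over each grid interval. Then $Q_N\eta\to\eta$, and $Q_N\eta\in\tilde S_N$ once $M_N\ge\|w\|_\infty$. By Lemma \ref{l:euler}, the nodes of its polygon are within $C_\eta/N$ of $y^\eta$. So, if $\eta\in S_C$, then $Q_N\eta\in S_{C,N}$ for large $N$.

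Now let $\eta_N\in S_{C,N}$ converge to $\eta$ along an infinite set of indices. Since $\tilde S$ is closed and $y_N^{\eta_N}\to y^\eta$ uniformly, we get $\eta\in S_C$ and $J_N(\eta_N)\to J(\eta)$. This proves both parts of the epi-convergence.

Given $\eta'\in\tilde S$, use $Q_N\eta'$ in the definition of $\gamma_N(\eta_N)$ and pass to the limit by Lemma \ref{l:lin}. Taking the infimum over $\eta'$ gives $\limsup\gamma_N(\eta_N)\le\gamma(\eta)$.

Conversely, let $\eta_N'$ attain $\gamma_N(\eta_N)$. From
$$0\ge\gamma_N(\eta_N)\ge-C\|\eta_N'-\eta_N\|+\tfrac12\|\eta_N'-\eta_N\|^2$$
we see that $\eta'_N$ is bounded. By Lemma \ref{l:lin}, the expression minimized in $\gamma(\eta)$, evaluated at $\eta_N'\in\tilde S$, equals $\gamma_N(\eta_N)+o(1)$. Hence $\gamma(\eta)\le\liminf\gamma_N(\eta_N)$.
\end{proof}

\begin{obs}
The optimality functions of \cite{PSS} are different from ours. They are minima over the nonlinear feasible set, and controllability is used to show that they vanish at minimizers. Our norm also differs from the metric of \cite{PSS}; for uniformly Lipschitz graph completions, convergence in that metric implies convergence in $H$.

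The tolerance $1/N$ used there is too small for general data. Take $n=2$, $g=0$, $f(x)=(-x_2,x_1)$ and $\mathcal C=\{(L,0)\}$. Then $(P)$ is feasible, but the last node of any Euler polygon has squared norm $L^2\prod_k(1+\Delta\theta_k^2)\ge L^2(1+T^2/N)$. If $N\tau_N\le c$ and $LT^2>2c$, the set $S_{C,N}$ is empty for large $N$.
\end{obs}

Theorem \ref{t:cons} allows $M_N$ to grow at any speed. The convergence of the optimal values does not.

\begin{theorem}\label{t:log}
Let \eqref{e:par} hold.\\
a) If $M_N=o(\log N)$, then for all data satisfying Assumption \ref{a1} and all $L\in(0,R)$,
$$V(L+)\le\liminf V_N(L)\le\limsup V_N(L)\le V(L).$$
In particular, $V_N(L)\to V(L)$ for all but countably many $L$.\\
b) If $\limsup M_N/\log N>0$, there are polynomial data such that $V(L)=0$ and $\liminf V_N(L)\le-1/2$ for all $L\ge1$.
\end{theorem}

\begin{proof}
a) The last inequality follows from the epi-convergence. For $\eta\in S_{C,N}$, Lemma \ref{l:euler} gives
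$$\|y^\eta-y^\eta_N\|_\infty\le\delta_N:=Ce^{CM_N}M_N^2/N\to0.$$
Thus $V_N(L)\ge V(L+\tau_N+\delta_N)-C\delta_N$, which gives the first inequality.

b) Let $n=2$, $T=1$, $f=0$, $U=\{0\}$, $\mathcal C=\{0\}$ and $K=\R^3_+$. With a constant $A\ge0$, put
\begin{equation}\label{e:ex1}
z(x)=x_2-x_1^2,\qquad f^0(x,x')=z(x'),\qquad g(x)=\begin{pmatrix}1&-1&0\\2x_1&-2x_1&Az(x)\end{pmatrix}.
\end{equation}
Along a trajectory $\dot z=Az\omega_3$, so $z\equiv0$ and $V\equiv0$. An Euler step of size $h$ along either of the first two columns changes $z$ to $z-h^2$. A step along the third changes $z$ to $(1+Ah)z$.

Choose $c>0$ with $M_N\ge c\log N$ for infinitely many $N$, and let $A=6/c$. Take $w^0\equiv1$. Steps of size $1/N$ along the first and then the second column lead to $(0,-2/N^2)$. Continue along the third column with $h=c\log N/(2N)$. Since $(1+Ah)^{N-2}=N^{3+o(1)}$, for large $N$ we can reach $(0,-1/2)$, shortening the last step, and then apply no more impulses. The polygon lies in $B_1$, and $|w|\le M_N$ for all large $N$ of the subsequence.
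\end{proof}

\section{Bounds on Approximation Errors}

In this section Assumptions \ref{a1} and \ref{a2} hold. The factor $e^{C\ell}$ in Lemma \ref{l:euler} comes from comparing two trajectories of the same control. We avoid it by choosing new impulses after each short piece of trajectory, so that errors accumulate only in $\pi(x)$.

Radii $\lambda$ range over a compact interval $I\subset(0,R)$. The constants $C$, and the meaning of ``small'', depend only on the data and on $I$. When a lemma is used in a later proof, it is applied on a slightly larger interval.

For $x\in B_R$ and small $e\in\R^p$, let $\Pi(x,e)$ be the point reached from $x$ at time one by the field $D\pi^\top(D\pi D\pi^\top)^{-1}e$. The map $\Pi$ is smooth, $\Pi(x,0)=x$ and $\pi(\Pi(x,e))=\pi(x)+e$. So, for $z$ near $\pi(x)$ and $z'$ near $\pi(x')$, the point $P_zx:=\Pi(x,z-\pi(x))$ satisfies
\begin{equation}\label{e:proj}
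\pi(P_zx)=z,\quad |P_zx-x|\le C_1|z-\pi(x)|,\quad |P_zx-P_{z'}x'|\le C_1(|x-x'|+|z-z'|).
\end{equation}
If $p=0$, then $P_z$ is the identity.

The next definition lets us treat exact and discrete trajectories together.

\begin{definition}
For $\kappa>0$, a $\kappa$-arc is a finite polygon $x_{k+1}=x_k+G(x_k)\Delta_k$ with $\Delta_k\in W$ and $|\Delta_k|\le\kappa$. Its duration is $\sum_k\Delta_k^0$, and its size is $\kappa$ times the number of steps. A $0$-arc is a solution of \eqref{e:rep} on a compact interval, with a bounded control. Its size is its length.
\end{definition}

Consider a trajectory of length at most $\ell$, where $0<\kappa\le\ell\le1$. Cutting it into $\lceil\ell/\kappa\rceil$ pieces of equal length and using Lemma \ref{l:euler}, we get the following rule, which is trivial for $\kappa=0$.
\begin{itemize}
\item[(E)] There is a $\kappa$-arc of size at most $2\ell$ with the same initial point and duration. Its nodes are within $C\kappa\ell$ of the trajectory, and the two end points are within $C\kappa\ell$ of each other.
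\end{itemize}

\subsection{Motion in the Fibres}

The first lemma is known; see \cite{Teissier}. We derive it from the basic theorems on o-minimal structures \cite{vdD}.

\begin{lemma}\label{l:diam}
There is $D>0$ such that, for all $z\in\R^p$ and $\lambda\le R$, any two points of a connected component of $B_\lambda\cap\pi^{-1}(z)$ are joined in this set by a curve of Euclidean length at most $D$.
\end{lemma}

\begin{proof}
These compact sets form a family definable in the o-minimal structure $\R_{\rm an}$. By the trivialization and triangulation theorems \cite[Chapters 8 and 9]{vdD}, the parameters $(z,\lambda)$ split into finitely many definable classes. Over each class, the sets are the images of one finite simplicial complex under a definable family of homeomorphisms.

Two points of a component of the complex are joined by a bounded number of segments, each contained in a simplex. The images of all such segments form finitely many definable families of continuous curves in $B_R$. By the monotonicity and uniform finiteness theorems \cite[Chapter 3]{vdD}, each coordinate of these curves has a uniformly bounded number of intervals of monotonicity. On each interval it varies by at most $2R$.
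\end{proof}

To move a distance $\rho^r$ in a fibre may require a trajectory of length of order $\rho$, which could leave the ball by the same order. The next lemma reduces the violation to $\rho^2$. Moving inwards first is a familiar device under an inward pointing condition \cite{Soner}. We need no such condition, because the same number $\alpha$ controls both the possible inward motion and the possible violation.

\begin{lemma}\label{l:local}
Let $\lambda\in I$ and let $\rho>0$ be small. If $x,x'\in B_\lambda$, $\pi(x)=\pi(x')$ and $|x-x'|\le\rho^r$, then a trajectory of duration zero and length at most $C\rho$ joins $x$ to $x'$ inside $B_{\lambda+C\rho^2}$.
\end{lemma}

\begin{proof}
Call a finite concatenation of arcs of the fields $\pm X_i$ a horizontal path. By Assumption \ref{a2}, a horizontal path of total time $t$ stays in a fibre and is a trajectory of duration zero and length at most $Ct$.

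We first recall Chow's estimate, in a form uniform over the fibres: close points $a,a'\in B_R$ of one fibre are joined by a horizontal path of time at most $C_0|a-a'|^{1/r}$. For a bracket $Z$ of length $j\le r$, commutators of flows give a $C^1$ map $\Psi_Z^t(a)$ of $(t,a)$, for small $|t|$, with $\Psi_Z^0(a)=a$ and $\partial_t\Psi_Z^t(a)|_{t=0}=Z(a)$. The point $\Psi^t_Z(a)$ is the end of a horizontal path from $a$ of time at most $C|t|^{1/j}$; see the proof of Chow's theorem in \cite[Chapter 1]{Jean}.

Given $a_0\in B_R$, choose brackets $Z_1,\dots,Z_{n-p}$ that form a basis of $\ker D\pi(a_0)$. By the inverse function theorem,
$$(a,t)\mapsto\big(a,\Psi_{Z_1}^{t_1}\circ\dots\circ\Psi_{Z_{n-p}}^{t_{n-p}}(a)\big)$$
is a $C^1$ diffeomorphism from a neighbourhood of $(a_0,0)$ onto a neighbourhood of $(a_0,a_0)$ in the manifold $\{(a,a'):\pi(a)=\pi(a')\}$. It maps $(a,0)$ to $(a,a)$, so locally $|t|\le C|a-a'|$. The compactness of $B_R$ gives the estimate.

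Now put $c(a)=|a|^2$ and $\alpha=\max_i|X_ic(x)|$. Choose $Y\in\{\pm X_i\}$ with $Yc(x)=-\alpha$, and let $t=2C_0\rho$. The points $a=e^{tY}x$ and $a'=e^{tY}x'$ lie in one fibre, and $|a-a'|\le2\rho^r$ for small $\rho$. Go from $x$ to $a$ along $Y$, then from $a$ to $a'$ along a horizontal path of time at most $t$, and finally from $a'$ to $x'$ along $-Y$.

The whole path stays within $C\rho$ of $x$, so on it each $X_ic$ differs from $X_ic(x)$ by at most $C\rho$. Hence, for $0\le s\le t$,
$$c(e^{sY}x)\le\lambda^2-\alpha s+C\rho^2,\qquad c(e^{sY}x')\le\lambda^2-\alpha s+C\rho^2.$$
This covers the first and the third piece. On the second piece,
$$c\le c(a)+(\alpha+C\rho)t\le\lambda^2+C\rho^2.$$
Since $\lambda\ge\min I>0$, the path lies in $B_{\lambda+C\rho^2}$.
\end{proof}

\begin{lemma}\label{l:fibre}
Let $\lambda\in I$, let $\eps>0$ be small and let $0\le\kappa\le\eps^{(r+3)/2}$. Suppose that $x$ and $x'$ lie in the same connected component of $B_\lambda\cap\pi^{-1}(z_0)$. Then there is a $\kappa$-arc of duration zero and size at most $C\eps^{-(r-1)/2}$ that starts at $x$, stays in $B_{\lambda+C\eps}$ and ends within $C\eps^2$ of $x'$.
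\end{lemma}

\begin{proof}
Let $\rho=\sqrt\eps$, so that $\kappa\le\rho^{r+3}$. By Lemma \ref{l:diam}, there are points $x=a_0,a_1,\dots,a_\nu=x'$ of $B_\lambda\cap\pi^{-1}(z_0)$ with $|a_{i+1}-a_i|\le\rho^r/(2C_1)$ and $\nu\le C\rho^{-r}$. Starting from $x_0=x$, we construct points $x_i$ such that, with $z_i=\pi(x_i)$,
\begin{equation}\label{e:ind}
|x_i-P_{z_i}a_i|\le C_2\rho^{r+4},\qquad |z_i-z_0|\le C_2\,i\,\rho^{r+4}.
\end{equation}
The constant $C_2$ is fixed below, and the threshold for $\rho$ after it.

Suppose that \eqref{e:ind} holds for some $i<\nu$, and put $x^+=P_{z_i}a_{i+1}$. We have $|z_i-z_0|\le CC_2\rho^4$. By \eqref{e:proj}, for small $\rho$ the points $x_i$ and $x^+$ lie in $B_{\lambda+\rho^2}\cap\pi^{-1}(z_i)$, and
$$|x^+-x_i|\le\rho^r/2+C_2\rho^{r+4}\le\rho^r.$$
Join them by Lemma \ref{l:local} and apply (E). We get a $\kappa$-arc in $B_{\lambda+C\rho^2}$, of duration zero and size at most $C\rho$, from $x_i$ to a point $x_{i+1}$ with
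$$|x_{i+1}-x^+|\le C\kappa\rho\le C\rho^{r+4}.$$
Since $\pi(x^+)=z_i$, it follows that $|z_{i+1}-z_i|\le C\rho^{r+4}$ and, by \eqref{e:proj}, that $|x_{i+1}-P_{z_{i+1}}a_{i+1}|\le C\rho^{r+4}$. These constants do not depend on $C_2$. Taking $C_2$ larger than them closes the induction.

The concatenation of the $\nu$ arcs has size at most $C\rho^{1-r}$. By \eqref{e:ind} and \eqref{e:proj}, $|x_\nu-x'|\le C\rho^4$.
\end{proof}

\subsection{The Order of Convergence}

The following proposition replaces a curve that nearly satisfies the equation for $\pi(x)$ by an arc of controlled size. Its constants do not depend on the length of the given curve or on its control.

\begin{prop}\label{p:shadow}
Let $\lambda\in I$, let $\eps>0$ be small and let $0\le\kappa\le\eps^{(r+3)/2}$. Let $y:[0,1]\to B_\lambda$ be Lipschitz, and let $w\in L^\infty([0,1];W)$ satisfy $\int_0^1w^0ds=T$ and
\begin{equation}\label{e:defect}
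\int_0^1\Big|\frac{d}{ds}\pi(y)-D\pi(y)G(y)w\Big|\,ds\le\eps.
\end{equation}
Then there is a $\kappa$-arc of duration $T$ and size at most $C\eps^{-(r+1)/2}$ that starts at $y(0)$, stays in $B_{\lambda+C\eps}$ and ends within $C\eps$ of $y(1)$.
\end{prop}

\begin{proof}
\emph{Choice of the points where the drift acts.} Let $F(x,u)=D\pi(x)f(x,u)$. By Assumption \ref{a2} a), $D\pi(x)G(x)w=w^0F(x,u)$ for $w=(w^0,w^0u,\omega)$.

Divide $[0,1]$ into $\lceil1/\eps\rceil$ consecutive closed intervals, called blocks, on which $w^0$ has equal integrals. On a block, the mean of $F(y,u)$ with weight $w^0$ lies in the convex hull of the compact set of the values $F(y(s),u')$, with $s$ in the block and $u'\in U$. By Carath\'eodory's theorem, the integral of $w^0F(y,u)$ over the block is a sum of $p+1$ terms $t_lF(y(s_l),u_l)$. Here $s_l$ is in the block, $u_l\in U$, and the numbers $t_l\ge0$ add up to the duration of the block.

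Number all these terms by $l=1,\dots,\nu$, block after block. Then $\nu\le C/\eps$, $t_l\le T\eps$ and $\sum_lt_l=T$. Put $s_0=0$, $s_{\nu+1}=1$, $a_l=y(s_l)$ and
$$z_l=\pi(a_0)+\sum_{1\le i<l}t_iF(a_i,u_i),\qquad l=1,\dots,\nu+1.$$
By \eqref{e:defect}, if $l$ is the first index of a block, then $z_l$ is within $\eps$ of the value of $\pi(y)$ at the left end of that block. Likewise, $|z_{\nu+1}-\pi(y(1))|\le\eps$. Within a block, both $\pi(y)$ and $z_l$ vary by at most $C\eps$. Since $s_{l-1}$ and $s_l$ lie in the same block or in adjacent blocks,
\begin{equation}\label{e:near}
|\pi(y(s))-z_l|\le C\eps\quad\text{for all $s$ between $s_{l-1}$ and $s_l$},\qquad l=1,\dots,\nu+1.
\end{equation}

\emph{Construction of the arc.} There are $\nu+1$ stages. Stage $l$ starts at a point $x_l$, with $x_1=a_0$. Put
$$E_l=\eps+\max_{i\le l}|\pi(x_i)-z_i|.$$
We maintain the inequality $|x_l-a_{l-1}|\le C_3E_l$, with $C_3$ fixed below. We assume for now that $E_l$ is small, and verify this at the end.

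Follow the segment from $x_l$ to $a_{l-1}$, and then the curve $y$ from $s_{l-1}$ to $s_l$, backwards if necessary. This path lies in $B_{\lambda+C_3E_l}$. By \eqref{e:near}, the values of $\pi$ on it are within $C(1+C_3)E_l$ of $\pi(x_l)$. Its image under $P_{\pi(x_l)}$ is a continuous path from $x_l$ to $P_{\pi(x_l)}a_l$, contained in one fibre and in the ball of radius $\lambda+C(1+C_3)E_l$. Lemma \ref{l:fibre} now gives a $\kappa$-arc of duration zero from $x_l$ to a point $x_l^*$ within $C\eps^2$ of $P_{\pi(x_l)}a_l$. By \eqref{e:near}, $|\pi(a_l)-\pi(x_l)|\le CE_l$. Therefore
\begin{equation}\label{e:star}
|x_l^*-a_l|\le CE_l,\qquad |\pi(x_l^*)-\pi(x_l)|\le C\eps^2,
\end{equation}
with constants independent of $C_3$.

If $l=\nu+1$ we stop. Otherwise, we follow $\dot x=f(x,u_l)$ from $x_l^*$ for the time $t_l$ and apply (E) with $\ell=C\eps$. This gives a $\kappa$-arc of duration $t_l$ and size at most $C\eps$. It stays within $C\eps$ of $x_l^*$ and ends at
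$$x_{l+1}=x_l^*+t_lf(x_l^*,u_l)+O(\eps^2).$$
By \eqref{e:star}, $|x_{l+1}-a_l|\le CE_l\le CE_{l+1}$, with $C$ independent of $C_3$. We take this constant as $C_3$.

\emph{Accumulation of the errors.} By Taylor's formula and \eqref{e:star},
$$\pi(x_{l+1})-z_{l+1}=\pi(x_l)-z_l+t_l\big(F(x_l^*,u_l)-F(a_l,u_l)\big)+O(\eps^2).$$
Hence $E_{l+1}\le(1+Ct_l)E_l+C\eps^2$. As $E_1=\eps$, at every stage reached we have
$$E_l\le e^{CT}(\eps+C\nu\eps^2)\le C\eps.$$
So, for small $\eps$, all stages can be carried out. Their concatenation has duration $T$, lies in $B_{\lambda+C\eps}$ and ends within $C\eps$ of $a_{\nu+1}=y(1)$. Its size is at most
$$C(\nu+1)\big(\eps^{-(r-1)/2}+\eps\big)\le C\eps^{-(r+1)/2}.\qedhere$$
\end{proof}

We can now prove the main result. Write
$$\sigma_N:=M_N^2/N,\qquad \eps_N:=M_N^{-2/(r+1)}+\sigma_N.$$

\begin{theorem}\label{t:rate}
Let Assumptions \ref{a1} and \ref{a2} hold. Suppose that $M_N\to\infty$, $M_N=o(\sqrt N)$ and $0\le\tau_N\to0$.\\
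a) For each compact interval $I\subset(0,R)$ there is $C$ such that, for all large $N$ and every $L\in I$,
\begin{equation}\label{e:two}
V(L+\tau_N+C\sigma_N)-C\sigma_N\le V_N(L)\le V(L+\tau_N-C\eps_N)+C\eps_N.
\end{equation}
b) $V_N(L)\to V(L)$ wherever $V$ is continuous, hence for all but countably many $L\in(0,R)$.\\
c) If $V$ is finite near $L$ and differentiable at $L$, which is true for almost every feasible $L\in(0,R)$, then for large $N$
$$|V_N(L)-V(L)|\le C_L\Big(M_N^{-2/(r+1)}+\frac{M_N^2}{N}+\tau_N\Big).$$
In particular, at these levels the choice $M_N=N^{(r+1)/(2r+4)}$, $\tau_N=O(N^{-1/(r+2)})$ gives
$$|V_N(L)-V(L)|=O\big(N^{-1/(r+2)}\big).$$
\end{theorem}

\begin{proof}
Let $\eta\in S_{C,N}$ and $y=y_N^\eta$. This polygon lies in $B_{L+\tau_N}$. On the $k$-th grid interval,
$$|\dot y-G(y)w|=|(G(y_k)-G(y))w_k|\le C|w_k|^2/N\le C\sigma_N.$$
So \eqref{e:defect} holds with $\eps=C\sigma_N$. Apply Proposition \ref{p:shadow} with $\kappa=0$, and rescale the parameter of the resulting trajectory to $[0,1]$. We obtain $\eta'\in\tilde S$, with the same initial point as $\eta$, such that
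\begin{equation}\label{e:recover}
\|y^{\eta'}\|_\infty\le L+\tau_N+C\sigma_N,\qquad |J(\eta')-J_N(\eta)|\le C\sigma_N.
\end{equation}
This proves the first inequality of \eqref{e:two}.

For the second, let $\lambda$ be close to $L$, and let $\eta\in\tilde S$ satisfy $\|y^\eta\|_\infty\le\lambda$. For $y=y^\eta$ the integral in \eqref{e:defect} is zero. Take $\kappa=M_N/N$ and $\eps=A\eps_N$, with $A\ge1$. Then
$$\kappa=M_N^{-1}\sigma_N\le\eps_N^{(r+1)/2}\eps_N\le\eps^{(r+3)/2}.$$
Proposition \ref{p:shadow} gives a $\kappa$-arc of size at most
$$C\eps^{-(r+1)/2}\le CA^{-(r+1)/2}M_N.$$
Fix $A$ so large that this is at most $M_N=\kappa N$. The arc then has at most $N$ steps. Add zero steps until it has exactly $N$, and put $w_k=N\Delta_k$, so that $|w_k|\le M_N$. This defines an element of $\tilde S_N$ whose polygon lies in $B_{\lambda+C\eps_N}$ and whose cost is at most $J(\eta)+C\eps_N$. Choose $\lambda=L+\tau_N-C\eps_N$ and take the infimum over $\eta$. If there is no such $\eta$, the inequality is trivial.

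Part b) follows from a), since $\eps_N+\tau_N\to0$. In c) we have $|V(\lambda)-V(L)|\le C_L|\lambda-L|$ for $\lambda$ near $L$, and we insert this in \eqref{e:two}. For $M_N=N^{(r+1)/(2r+4)}$, both terms of $\eps_N$ equal $N^{-1/(r+2)}$.
\end{proof}

\begin{obs}
The parameters $M_N=N^{(r+1)/(2r+4)}$ and $\tau_N=N^{-1/2}$ satisfy the hypotheses of Theorems \ref{t:cons} and \ref{t:rate} at the same time. At the levels in c), \eqref{e:recover} then turns every global minimizer of $(P_N)$ into an impulsive process that is feasible and optimal up to $O(N^{-1/(r+2)})$. In general its control is not the discrete one. The minimizers are not required to converge.
\end{obs}

\subsection{Sharpness of the Bounds}

\begin{theorem}\label{t:sharp}
a) For every $r\ge1$ there are polynomial data in $\R^7$ satisfying Assumptions \ref{a1} and \ref{a2} with $R=4$, and a constant $c>0$, with the following properties for each $L\in[3,\sqrt{10}]$.

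i) $V(L)=10-L^2$, and the infimum is not attained.

ii) Let $\delta>0$. Suppose that a polygon \eqref{e:euler} of duration $T$, with $N$ arbitrary steps $\Delta_k\in W$, satisfies $\max_k|y_k|^2\le L^2+\delta$ and has cost at most $V(L)+\delta$. Then
$$\delta\ge cN^{-1/(r+2)}\qquad\text{and}\qquad\delta\ge c\Big(\sum_k|\Delta_k|\Big)^{-2/(r+1)}.$$
In particular, for every choice of $M_N$ and every $\tau_N=o(N^{-1/(r+2)})$, we have $V_N(L)-V(L)\ge\frac c2N^{-1/(r+2)}$ for large $N$.

\noindent b) There are polynomial data in $\R^2$ satisfying Assumption \ref{a2} with $r=1$, and hence with every $r$, such that
$$V_N(L)\le V(L)-\tfrac14\min\{1,M_N^2/N\}\qquad\text{whenever } L\ge1,\ M_N\ge2.$$
\end{theorem}

\begin{proof}
a) Write $x=(x_1,x_2,\hat x)$, where $\hat x=(x_3,\dots,x_7)$, and let $z(x)=2x_2-1+|\hat x|^2$. Then
\begin{equation}\label{e:ball}
|x|^2=z(x)+x_1^2+(x_2-1)^2.
\end{equation}
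The map $x\mapsto(x_1,z,\hat x)$ is polynomial and has a polynomial inverse. So the equations
\begin{gather*}
\dot x_1=\omega_1,\qquad \dot x_3=x_1^{r-1}\omega_2,\qquad \dot x_4=\omega_2,\qquad \dot x_5=\omega_3,\\
\dot z=x_3\dot\theta,\qquad \dot x_6=\dot\theta,\qquad \dot x_7=\big(10-z+(1-x_3^2)^2-x_3\big)\dot\theta
\end{gather*}
define a polynomial system in the coordinates $x$, in which the Euler scheme is applied. Each $\omega_i$ is the difference of two components of a control in $K=\R^6_+$. Take $T=1$, $U=\{0\}$, $\mathcal C=\R^7$ and
$$f^0(x,x')=z(x')+x_7'-z(x)-x_7.$$

In the coordinates $(x_1,z,\hat x)$ the impulsive fields are $X_1=\partial_1$, $X_2=x_1^{r-1}\partial_3+\partial_4$ and $X_3=\partial_5$. For $r\ge2$ we have $({\rm ad}X_1)^{r-1}X_2=(r-1)!\,\partial_3$, so Assumption \ref{a2} holds with $\pi=(z,x_6,x_7)$. For $r=1$ it holds with $\pi=(z,x_6,x_7,x_3-x_4)$.

\emph{Proof of i).} By \eqref{e:ball}, the cost of a feasible trajectory is
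$$\int_0^1\big(10-z+(1-x_3^2)^2\big)\dot\theta\,ds\ge10-L^2.$$
Equality requires $z=L^2$ and $x_3^2=1$ almost everywhere on $\{\dot\theta>0\}$. But then $\dot z=0$ almost everywhere on this set, which contradicts $\dot z=x_3\dot\theta$.

For the opposite bound, take $\lambda<L$ close to $L$ and a small $\eps>0$. We build a Lipschitz curve with $x_1=0$, $x_4=x_3$ and $x_6=\theta$. Let $x_3$ be alternately $1$ and $-1$ on time intervals of length $\eps$, and let it pass linearly from one value to the other while $\theta$ is constant. Define $z$ and $x_7$ by their equations, with initial values $\lambda^2-\eps$ and $0$. Then $\lambda^2-\eps\le z\le\lambda^2$ and $|x_7|\le3/2$. Finally, put
$$x_5=(z-1-x_3^2-x_4^2-x_6^2-x_7^2)^{1/2};$$
the radicand is larger than $1$. This choice gives $x_2=1$, so $|x|^2=z\le\lambda^2$.

With $w=(\dot\theta,0,0)$, the integral in \eqref{e:defect} vanishes for this curve. The value of $f^0$ at its end points is at most $10-\lambda^2+\eps$. Proposition \ref{p:shadow} with $\kappa=0$ gives $V(\lambda+C\eps)\le10-\lambda^2+C\eps$. Letting $\eps\to0$ and then $\lambda\uparrow L$, we get $V(L)\le10-L^2$.

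\emph{Proof of ii).} Since $N\ge1$ and $\sum_k|\Delta_k|\ge1$, we may assume that $\delta$ is small. At the $k$-th node, let $a_k$, $b_k$ and $z_k$ be the values of $x_1$, $x_3$ and $z$. In the $k$-th step, let $h_k\ge0$ and $\beta_k$ be the increments of $x_6$ and $x_4$, and let $d_k$ be the squared norm of the increment of $\hat x$. Then $|b_k|\le4$, $\sum_kh_k=1$ and
$$b_{k+1}-b_k=a_k^{r-1}\beta_k,\qquad d_k\ge h_k^2+\beta_k^2+(b_{k+1}-b_k)^2.$$
The quadratic part of $z$ is $|\hat x|^2$, so $z_{k+1}-z_k=b_kh_k+d_k$. The cost of the polygon is therefore
$$\sum_kh_k\big(10-z_k+(1-b_k^2)^2\big)+\sum_kd_k.$$
Put $e_k=L^2+\delta-z_k$. By \eqref{e:ball}, $e_k\ge a_k^2$. The bound on the cost becomes
\begin{equation}\label{e:budget}
\sum_kh_ke_k+\sum_kh_k(1-b_k^2)^2+\sum_kd_k\le2\delta,
\end{equation}
where all terms are nonnegative. In particular,
\begin{equation}\label{e:conseq}
\sum_k(e_{k+1}-e_k)^2\le C\delta,\qquad \sum_kh_kb_k^2\ge1-\sqrt{2\delta}.
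\end{equation}

We now show that $b_k$ must vary a lot at nodes where $e_k$ is of order $\delta$. Let $\eps=A\delta$, with $A$ to be chosen, and put $\chi(e)=\eps\exp(-e/\eps)$ and $\chi_k=\chi(e_k)$. For $e\ge0$ we have $|\chi'|\le1$ and $|\chi''|\le1/\eps$. Taylor's formula gives
$$\big|\chi_{k+1}-\chi_k-\exp(-e_k/\eps)(b_kh_k+d_k)\big|\le\frac{(e_{k+1}-e_k)^2}{2\eps}.$$
Using $\exp(-e_k/\eps)\ge1-e_k/\eps$, \eqref{e:budget} and \eqref{e:conseq}, we obtain
$$\sum_kb_k(\chi_{k+1}-\chi_k)\ge\sum_kh_kb_k^2-\frac{16}{\eps}\sum_kh_ke_k-4\sum_kd_k-\frac{C\delta}{\eps}\ge1-\sqrt{2\delta}-8\delta-\frac CA.$$
Fix $A$ with $C/A\le1/4$. For small $\delta$ the right side is at least $1/2$. On the other hand, summation by parts shows that the left side equals
$$b_N\chi_N-b_0\chi_0-\sum_k\chi_k(b_{k+1}-b_k)-\sum_k(\chi_{k+1}-\chi_k)(b_{k+1}-b_k).$$
The boundary terms are $O(\eps)$. The last sum is $O(\delta)$, by the Cauchy--Schwarz inequality, \eqref{e:budget} and \eqref{e:conseq}. Hence, for small $\delta$,
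$$\frac14\le\sum_k\chi_k|b_{k+1}-b_k|\le\sum_k\chi(e_k)\,e_k^{(r-1)/2}|\beta_k|\le C\delta^{(r+1)/2}\sum_k|\beta_k|.$$
By \eqref{e:budget}, $\sum_k|\beta_k|\le\sqrt{2\delta N}$, and so $N\delta^{r+2}$ is bounded below by a positive constant. The second inequality of ii) follows from $\sum_k|\beta_k|\le\sqrt2\sum_k|\Delta_k|$. For the final assertion, apply ii) with $\delta=\frac c2N^{-1/(r+2)}$, noting that $(L+\tau_N)^2\le L^2+\delta$ for large $N$.

b) Use the data \eqref{e:ex1} with $A=0$. Assumption \ref{a2} holds with $\pi(x)=x_2-x_1^2$ and $r=1$, and $V\equiv0$. Take $w^0\equiv1$, and make $N$ steps of size $h=\min\{M_N,\sqrt N\}/(2N)$, alternately along the first and the second column of $g$. Then $|w|^2\le1+M_N^2/4\le M_N^2$. At the $k$-th node, $x_1\in\{0,h\}$ and $\pi(x)=-kh^2\in[-1/4,0]$. So the polygon lies in $B_1$, and its cost is $-Nh^2=-\frac14\min\{1,M_N^2/N\}$.
\end{proof}

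\section{Conclusions}

The Euler problems are consistent approximations to the impulsive problem without any controllability assumption. When the mass of the control is unrestricted, the convergence of the optimal values depends on how fast the admitted mass grows. Outside a countable set of constraint levels, the exact threshold is $o(\log N)$ for general $C^1$ data and $o(\sqrt N)$ under Assumption \ref{a2}. In the latter class, the order $1/(r+2)$ is reached at almost every feasible level and cannot be improved in the worst case. Thus the first order known for bounded controls is lost, and the loss is determined by the length of the brackets needed to span the fibres. These bounds concern global optimal values, and we make no claim about the sharp order outside Assumption \ref{a2}.

\end{document}
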